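# SMOOTH UNCONSTRAINED LAGRANGIANS AND FALSE MINIMA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fix a closed convex feasible set, other than the whole space, with nonempty interior. We show that for every twice continuously differentiable unconstrained Lagrangian $f(x)+P(x,y)$, with $P$ subanalytic and with locally bounded multipliers, there is a strongly convex objective $f$ for which the norm of the gradient has a local minimum that is not a solution. The number of multipliers is arbitrary, and subanalyticity can be replaced by nonsingularity of the Hessian at the solutions of two suitable problems. Equations that are not gradients can avoid the defect. We give $n+m$ explicit smooth equations, equivalent to the Kuhn-Tucker conditions, whose Jacobian is nonsingular at every regular solution and at every nonsolution of every smooth convex program. If the Kuhn-Tucker set of such a program is nonempty and bounded, damped Newton steps drive the residual to zero from any starting point.

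---

Our subject is the program

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$ of class $C^2$, and its Kuhn-Tucker conditions

$$\nabla f(x)+\nabla g(x)u=0,\qquad u^Tg(x)=0,\quad g(x)\le0,\quad u\ge0. \tag{2}$$

Call a solution of (2) *regular* if it satisfies strict complementarity, second order sufficiency and linear independence of the active gradients. Mangasarian [10] replaces (2) by the equations

$$\begin{aligned}&\nabla f(x)+\sum_j\phi(\alpha g_j(x)+y_j)_+\nabla g_j(x)=0,\\ &\theta(|\alpha g_j(x)+y_j|)+\theta(\alpha g_j(x))-\theta(y_j)=0,\qquad j=1,\dots,m.\end{aligned}\tag{3}$$

A linear choice of $\theta$ and $\phi$ gives the gradient of Rockafellar's Lagrangian [14], and this gradient is not differentiable. The choice $\theta(t)=\phi(t)=t|t|/2$ gives $C^1$ equations with a nonsingular Jacobian at regular solutions, but they are no longer a gradient.

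Does anything force one to abandon the Lagrangian? Smoothness and nonsingularity at solutions do not. The function

$$f(x)+\sum_j\Big[\tfrac13(g_j(x)+y_j)_+^3-\tfrac13|y_j|^3-y_j^2(-g_j(x))_+^3\Big],$$

a variant of the Lagrangians of [11], has both properties. We shall find a global reason. Newton methods are usually safeguarded by requiring the residual to decrease, so one wants a residual with no false minima, at least for strongly convex programs. Theorem 5 shows that no $C^2$ subanalytic Lagrangian with locally bounded multipliers provides this. Theorem 6 shows that the smooth equations (3) fail too, because they give inactive constraints the multiplier zero. Theorem 7 gives equations that succeed.

The closest negative results known to us concern complementarity functions of two real variables. Differentiable ones give singular Jacobians at degenerate solutions [3, section 9.1], and they cannot be convex [6,12]. Our results concern nonsolutions, and assume neither separability nor convexity of the reformulation. Smoothness or nonsingularity has been obtained elsewhere by means of a barrier or regularization parameter that is driven to zero [9,15]. The equations of theorem 7 are fixed, and they remain smooth at the solutions.

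Through theorem 6 we fix the feasible set $C$ of (1), and assume that it is convex, has nonempty interior and is not $R^n$. Norms are Euclidean and primes denote derivatives. Put

$$\Gamma=\{z=(x,v)\mid x\in C,\ v^T(\tilde x-x)\ge0\text{ for all }\tilde x\in C\}.$$

For convex $f$, the point $x$ solves (1) if and only if $(x,\nabla f(x))\in\Gamma$.

**1. Definition.** A *system* is a $C^1$ map $E:R^{2n}\times R^l\to R^q$, $l\ge0$, such that $Y(z)=\{y\mid E(z,y)=0\}$ is nonempty exactly when $z\in\Gamma$, and $Y$ takes bounded sets to bounded sets. Its equations for the objective $f$ are

$$E_f(x,y)=E(x,\nabla f(x),y)=0.$$

If $P$ is of class $C^2$ and $E=(v+\nabla_xP(x,y),\ \nabla_yP(x,y))$ is a system, we call $f+P$ a *smooth unconstrained Lagrangian*. A system is *misleading* if both of the following hold.

(i) For some strongly convex $C^\infty$ objective $f$ there is a compact set $D$ with
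$$0<\min_D\|E_f\|<\min_{\partial D}\|E_f\|.$$

(ii) For some strongly convex quadratic $f$, the function $\|E_f\|^2$ has a stationary point that is not a zero.

The constraints may enter $E$ in any way. A false minimum as in (i) cannot be left along a path of descent, and it survives small perturbations of $\nabla f$.

Write $\Phi=\|E\|^2$. The sign condition in our first lemma is familiar as a means of excluding false stationary points [5]. We need its necessity.

**2. Lemma.** Let $E$ be a system that is not misleading, and let $B\subset R^l$ be a closed ball. If all minimizers of $\Phi(z,\cdot)$ over $B$ are interior to $B$, then one of them satisfies $\nabla_x\Phi^T\nabla_v\Phi\ge0$.

*Proof.* Suppose the product is negative at all of them. By compactness, for every point near $z$ all minimizers are again interior and give a negative product. The function $V=\min_{y\in B}\Phi(\cdot,y)$ is locally Lipschitz, so by Rademacher's theorem it is differentiable at one such point $\hat z=(\hat x,\hat v)$. Let $\hat y$ be a minimizer there. Since $\Phi(\cdot,\hat y)\ge V$ with equality at $\hat z$,

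$$\nabla V(\hat z)=\nabla_z\Phi(\hat z,\hat y)=(a,b),\qquad a^Tb<0.$$

Also $V(\hat z)>0$, because the gradient of $\Phi$ vanishes at its zeros. The BFGS matrix

$$M=I-\frac{bb^T}{b^Tb}-\frac{aa^T}{a^Tb}$$

is positive definite and satisfies $a+Mb=0$. Hence the quadratic $f_0$ with Hessian $M$ and $\nabla f_0(\hat x)=\hat v$ satisfies (ii) at $(\hat x,\hat y)$.

Next take a $C^\infty$ function $h$ of compact support that vanishes near $0$ and equals $b^T\xi$ near the sphere $\|\xi\|=1$. Fix $\eta>0$ so small that $M/2+\eta\nabla^2h$ is positive semidefinite everywhere. Then

$$f_r(x)=f_0(x)+\eta r^2h((x-\hat x)/r)$$

is strongly convex for every $r>0$. Uniformly for $\|\xi\|\le1$,

$$V(\hat x+r\xi,\nabla f_r(\hat x+r\xi))=V(\hat z)+r\eta\, b^T\nabla h(\xi)+o(r).$$

For small $r$ the left side is positive, equals $V(\hat z)$ at $\xi=0$, and exceeds $V(\hat z)$ when $\|\xi\|=1$. By continuity, $\|E_{f_r}\|^2>V(\hat z)$ also holds for $\|x-\hat x\|\le r$ and $y\in\partial B$ when $r$ is small. Thus (i) holds with $D=\{\|x-\hat x\|\le r\}\times B$, a contradiction. QED

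We shall use this condition to carry estimates along two segments of $\Gamma$ to the corner where they meet. Choose $\bar x\in\partial C$, $\bar v\ne0$ and $d$ with $(\bar x,\bar v)\in\Gamma$ and $\bar x+d\in\operatorname{int}C$. Then $\bar v^Td>0$. Put $z^0=(\bar x,0)$, and call the vectors $k=(0,\bar v)$ and $k=(d,0)$ the two *arms*. For either arm, $z^0+sk\in\Gamma$ when $0\le s\le1$. Fix a closed ball $B$ containing all the sets $Y(z^0+sk)$ in its interior.

Let $J(a,b)=(b,a)$. Each arm satisfies $k^TJk=0$, and for some $r>0$

$$z^0+sk+w\in\Gamma,\quad 0\le s\le1,\quad\|w\|\le r\quad\Longrightarrow\quad k^TJw\ge0. \tag{4}$$

To see this, let $w=(\xi,\omega)$. For the first arm, $\bar x+\xi\in C$ and so $\bar v^T\xi\ge0$. For the second, choose $\rho>1$ and $r$ so that the closed ball of radius $r$ about $\bar x+\rho d$ lies in $C$. Taking $\tilde x=\bar x+\rho d+\xi$ in the definition of $\Gamma$ gives $(\rho-s)d^T\omega\ge0$.

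Set $\epsilon=1/16$. Call an arm *firm* if for some $c,r>0$

$$\|E(z^0+k+w,y)\|\ge-c\,(k^TJw+\epsilon\|w\|^2)\qquad\text{for }w\perp k,\ \|w\|\le r,\ y\in B. \tag{5}$$

This is an error bound in a single direction at the far end of the arm. The next lemma carries it along the arm with no loss in the constant $c$.

**3. Lemma.** Let $E$ be a system that is not misleading, and let the arm $k$ satisfy (5). Then there is $r_1>0$ such that

$$\|E(z^0+sk+w,y)\|\ge-c\,(k^TJw+2\epsilon\|w\|^2) \tag{6}$$

for $0\le s\le1$, $w\perp k$, $\|w\|\le r_1$ and $y\in B$.

*Proof.* We use a comparison argument of the kind used for Hamilton-Jacobi inequalities. Choose $r\le2\|k\|$ so that (4) and (5) hold. Let $D=\{w\perp k,\ \|w\|\le r\}\times B$, and for $t>0$ define

$$h_s(w)=k^TJw+\epsilon(2-s)\|w\|^2,\qquad U(s)=\min_{(w,y)\in D}\,[\,t\,h_s(w)+\Phi(z^0+sk+w,y)\,].$$

The function $U$ is continuous on $[0,1]$. Taking $w=0$ and $y\in Y(z^0+sk)$ shows that $U\le0$.

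If $\Phi=0$ and $h_s(w)\le0$, then $w=0$ by (4), and therefore $y\in\operatorname{int}B$. So $\Phi$ is bounded away from zero on the compact set of triples $(s,w,y)$ with $h_s(w)\le0$ and $(w,y)$ on the relative boundary of $D$. Consequently there is $t_0>0$ such that, for $0<t\le t_0$ and every $s$, the bracket is positive on that boundary. All minimizers then lie in the relative interior.

Fix such a $t$, a number $s<1$ and a minimizer $(w,y)$. By lemma 2 we may choose $y$ so that $\pi=\nabla_z\Phi(z^0+sk+w,y)$ satisfies $\pi^TJ\pi\ge0$. Stationarity in $w$ gives, for some real $\mu$,

$$\pi=\mu k-t(Jk+\gamma w),\qquad\gamma=2\epsilon(2-s)\le\tfrac14.$$

Since $k^TJk=k^Tw=0$, we obtain

$$0\le\pi^TJ\pi=t^2\gamma^2w^TJw-2t\mu(\|k\|^2+\gamma k^TJw).$$

The last parenthesis is at least $\|k\|^2/2$, and $\gamma^2\le\epsilon$. Hence $\mu\|k\|^2\le t\epsilon\|w\|^2$, whatever the sign of $\mu$. The derivative of the bracket with respect to $s$, with $(w,y)$ held fixed, is therefore

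$$\pi^Tk-t\epsilon\|w\|^2=\mu\|k\|^2-t\epsilon\|w\|^2\le0.$$

Thus the upper right Dini derivative of $U$ is nonpositive on $[0,1)$, and $U$ is nonincreasing.

By (5), $U(1)\ge-t^2/(4c^2)$. It follows that $\Phi\ge-th_s(w)-t^2/(4c^2)$ on $D$, for every $s$ and every $t\in(0,t_0]$. If $h_s(w)<0$, take $t=-2c^2h_s(w)$, which is admissible for small $\|w\|$ uniformly in $s$. This gives $\|E\|\ge-c\,h_s(w)$, an inequality that is trivial when $h_s(w)\ge0$. It implies (6). QED

It remains to find firm arms. A nonsingular Jacobian supplies one. For a subanalytic Lagrangian, the symmetry of the Hessian is enough.

Subanalytic functions include the semialgebraic ones, and the continuous functions composed of analytic functions, maxima and positive rational powers. We use three facts about maps whose graphs are bounded subanalytic sets.

* A bounded subanalytic family of nonempty sets has a subanalytic selection [2].
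* One-sided limits in one real variable exist and are subanalytic in the other variables. A map of one variable is $C^1$ off a finite set, with piecewise monotone components, so its derivative is integrable [2].
* If $h$ is defined on $(0,1)^2$, every open subinterval of $(0,1)$ contains an open interval $I$ such that, for some positive integer $\nu$, the map $h(s,\sigma^\nu)$ agrees for small $\sigma>0$ with a map analytic near $I\times\{0\}$. This is the Puiseux theorem with a parameter [13], applied after analytic cell decomposition [2].

**4. Lemma.** Let $E$ be a system and $k$ an arm.

(a) Suppose $q=n+l$, and let $f$ be a strongly convex objective with $(x^*,\nabla f(x^*))=z^0+k$. If $E_f'$ is nonsingular at every zero of $E_f$, then $k$ is firm.

(b) If $E$ comes from a smooth unconstrained Lagrangian with $P$ subanalytic, then the shortened arm $sk$ is firm for some $s\in(0,1)$.

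*Proof.* (a) Otherwise there are $w_i\to0$ and $y_i\to y^*\in B$ such that, with $z_i=(x_i,v_i)=z^0+k+w_i$,

$$i\,\|E(z_i,y_i)\|<-k^TJw_i. \tag{7}$$

Then $E_f(x^*,y^*)=0$. The map $(x,y,b)\mapsto(E(x,\nabla f(x)+b,y),\,b)$ is a local $C^1$ diffeomorphism at $(x^*,y^*,0)$. Apply its inverse to $(0,\ v_i-\nabla f(x_i))$. This produces a zero of $E$, and hence a point $\tilde z_i\in\Gamma$, with $\|\tilde z_i-z_i\|=O(\|E(z_i,y_i)\|)$. By (4), $-k^TJw_i\le\|k\|\,\|\tilde z_i-z_i\|$ for large $i$. This contradicts (7).

(b) Suppose no $sk$ is firm. For every $(s,\tau)\in(0,1)^2$ there are then $w\perp k$ and $y\in B$ such that, with $R=E(z^0+sk+w,y)$ and $\delta=-k^TJw$,

$$\|w\|\le\tau,\qquad\|R\|<\tau\,(s\delta-\epsilon\|w\|^2). \tag{8}$$

Select $w$ and $y$ subanalytically. By (8), $w\ne0$, so

$$e(s)=\lim_{\tau\downarrow0}w/\|w\|$$

is defined and subanalytic.

Within any given subinterval choose $I$ and $\nu$ so that $w$, $y$ and $R$ are analytic in $(s,\sigma)$ up to $\sigma=0$, where $\tau=\sigma^\nu$. After shrinking $I$ we have expansions

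$$w=\sigma^aw_1(s)+\cdots,\qquad\delta=\sigma^b\delta_1(s)+\cdots,$$

with positive integers $a,b$, and with $w_1\ne0$ and $\delta_1>0$ on $I$. By (8), $R$ is divisible by $\sigma^{b+1}$, we have $b\le2a$, and

$$s\delta_1\ge\epsilon\|w_1\|^2\quad\text{if }b=2a. \tag{9}$$

Write $(x,v)=z^0+sk+w$ and $p=(x,y)$, so that $R=\nabla P(p)+(v,0)$. Let $\Omega$ be the skew form $\Omega((\xi,\omega),(\tilde\xi,\tilde\omega))=\xi^T\tilde\omega-\omega^T\tilde\xi$. With subscripts $s$ and $\sigma$ denoting partial derivatives, the symmetry of $\nabla^2P$ gives

$$\Omega(k+w_s,w_\sigma)=x_s^Tv_\sigma-x_\sigma^Tv_s=p_s^TR_\sigma-p_\sigma^TR_s=O(\sigma^b).$$

For either arm, $|\Omega(k,w_\sigma)|=|\delta_\sigma|$. Therefore

$$b\,\delta_1\sigma^{b-1}\le a\,|\Omega(w_1',w_1)|\,\sigma^{2a-1}+O(\sigma^b).$$

This forces $b=2a$. Since $w_1=\|w_1\|e$, it also gives

$$2\delta_1\le|\Omega(w_1',w_1)|=\|w_1\|^2|\Omega(e',e)|\le\|w_1\|^2\|e'\|.$$

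By (9), $\|e'(s)\|\ge2\epsilon/s$ on $I$. This inequality thus holds on a dense subset of $(0,1)$, and by continuity it holds off a finite set. That contradicts the integrability of $e'$. QED

We can now answer the question about Lagrangians.

**5. Theorem.** Let $C\neq R^n$ be closed and convex with nonempty interior. The system of a smooth unconstrained Lagrangian $f+P$, in the sense of definition 1, is misleading under either of the following conditions.

(a) $P$ is subanalytic.

(b) The Hessian of $f+P$ is nonsingular at all its stationary points for two strongly convex objectives, one with unconstrained minimizer in $\operatorname{int}C$ and one with unconstrained minimizer outside $C$.

*Proof.* By lemma 4 we can choose $\bar x$, $\bar v$ and $d$ so that both arms are firm. In case (a) we shorten any two arms. In case (b) we let $\bar x+d$ be the solution for the first objective, and let $\bar x$ and $\bar v$ be the solution and the gradient there for the second. Suppose the system is not misleading.

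Take first $k=(d,0)$. Let $0<s<1$ and $y^s\in Y(z^0+sk)$. Given any $w=(\xi,\omega)$ and $\zeta$, apply (6) at the point $(z^0+sk+\tau w,\ y^s+\tau\zeta)$, absorbing into $s$ the component of $\tau w$ along $k$. That component contributes nothing to $k^TJw$. Letting $\tau\to0$ from both sides gives

$$\|E'(z^0+sk,y^s)(\xi,\omega,\zeta)\|\ge c\,|d^T\omega|.$$

Let $s\to0$ along a sequence for which $y^s$ converges, say to $y^0\in Y(z^0)$. As $E'$ is continuous and $c$ does not depend on $s$, we get

$$\|A(\xi,\zeta)+(\omega,0)\|\ge c\,|d^T\omega|,\qquad A=\nabla^2P(\bar x,y^0).$$

The functional $d^T\omega$ thus vanishes on the kernel of the linear map on the left. So there is a vector $(\xi^*,\zeta^*)$ with

$$(\xi^*,\zeta^*)^T[A(\xi,\zeta)+(\omega,0)]=d^T\omega\qquad\text{for all }\xi,\omega,\zeta.$$

Hence $\xi^*=d$ and, since $A$ is symmetric, $A(d,\zeta^*)=0$. That is,

$$E'(z^0,y^0)(d,0,\zeta^*)=0. \tag{10}$$

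Now apply (6) to the other arm $k=(0,\bar v)$, with $s=0$ and $w=(-\tau d,0)$. For some $\bar c>0$ and all small $\tau>0$,

$$\|E(\bar x-\tau d,\,0,\,y^0-\tau\zeta^*)\|\ge\bar c\,\tau\,\bar v^Td-O(\tau^2). \tag{11}$$

By (10) the left side is $o(\tau)$, whereas $\bar v^Td>0$. QED

Here $C^2$ cannot be weakened to a locally Lipschitz gradient. Rockafellar's Lagrangian $L$ is convex-concave for convex programs [14], and its $P$ is semialgebraic for linear constraints. The map $T=(\nabla_xL,-\nabla_yL)$ is then continuous and monotone. If it has a zero, then along the continuous path $(I+\mu T)^{-1}p$, $\mu\ge0$, the norm of $T$ never exceeds $\|T(p)\|$ and tends to zero. So (i) of definition 1 cannot occur.

Giving up the Lagrangian is not by itself a remedy.

**6. Theorem.** Let $C$ be as in theorem 5, and let $E$ be a system with $q=n+l$. Suppose that $E_f'$ is nonsingular at all zeros of $E_f$ for one strongly convex $f$ whose unconstrained minimizer lies outside $C$. Let $\bar x$ solve (1) for this $f$, and let $\bar x+d\in\operatorname{int}C$. If $E$ is not misleading, then

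$$\lim_{\tau\downarrow0}\ \tau^{-1}\operatorname{dist}\big(y^0,\,Y(\bar x+\tau d,0)\big)=\infty\qquad\text{for every }y^0\in Y(\bar x,0). \tag{12}$$

In particular, $E$ is misleading if $0\in Y(x,0)$ for all $x\in C$.

*Proof.* The arm $(0,\nabla f(\bar x))$ is firm by lemma 4(a). If (12) fails, there are $\tau_i\downarrow0$ and $y_i\in Y(\bar x+\tau_id,0)$ such that $(y_i-y^0)/\tau_i$ converges to some $\zeta^*$. This gives (10), and lemma 3 gives (11), a contradiction as before. QED

Suppose the $g_j$ are convex and the active gradients are linearly independent at one boundary point of $C$. Then Slater's condition holds, the multipliers are locally bounded, and that point is a regular solution for a suitable strongly convex quadratic. Theorem 6 therefore shows that (3), with $\theta(t)=\phi(t)=t|t|/2$, is misleading for every $\alpha>0$.

Two limits of theorems 5 and 6 should be kept in mind. The bad objective depends on the system, and we give no bound on its Hessian. Also, the theorems concern descent on the residual, and do not affect multiplier methods such as the cubic method studied in [7].

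We turn to the construction. In view of (12), $y_j$ should move away from zero at an infinite rate as the $j$th constraint becomes slack. Let $\psi:R\to R$ be of class $C^1$, zero on $(-\infty,0]$ and unbounded, with $\psi'>0$ on $(0,\infty)$. Examples are $t_+^2$, $t_+^3$, and the $C^\infty$ function equal to $te^{-1/t}$ for $t>0$. We apply $\psi$ to vectors componentwise. For $p=(x,y)\in R^N$, $N=n+m$, define

$$K(p)=\begin{pmatrix}\nabla f(x)+\nabla g(x)\psi(y)\\-g(x)-\psi(-y)\end{pmatrix},\qquad G_j=K_j\,(1+\psi(p_jK_j)),\qquad S_j=\frac{p_j}{\sqrt{N(1+p_j^2)}},$$

so that $\|S\|<1$. Our equations are

$$H(p)=G+\beta S=0,\qquad\beta=\frac{G^TS-1+\sqrt{(1-G^TS)^2+(1-\|S\|^2)\|G\|^2}}{1-\|S\|^2}. \tag{13}$$

The number $\beta$ is the nonnegative root of

$$(1+\beta)^2=1+\|G+\beta S\|^2. \tag{14}$$

The map $K$ is the known smooth version [16] of Kojima's map [8]. Its Jacobian is singular whenever some $y_j=0$. The factor in $G$ plays the role of the product term in [1], and $\beta S$ is a regularization of Tikhonov type, as in [15]. The purpose of (14) is to make $\beta$ a function of the value of $H$ itself, vanishing to second order.

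**7. Theorem.** Let $f$ and $g$ be of class $C^2$, with $n,m\ge1$.

(a) $H$ has as many continuous derivatives as $\psi$, $\nabla f$ and $\nabla g$ have in common. The substitution $u=\psi(y)$ maps its zeros homeomorphically onto the solutions of (2).

(b) $H'$ is nonsingular at each zero that corresponds to a regular solution.

(c) If $f$ and the $g_j$ are convex, then $H'(p)$ is nonsingular whenever $H(p)\ne0$.

(d) If, in addition, the solution set of (2) is nonempty and bounded, then $\|H(p)\|\to\infty$ as $\|p\|\to\infty$, and $H$ is a diffeomorphism of $\{p\mid H(p)\ne0\}$ onto $R^N\setminus\{0\}$.

*Proof.* (a) The radicand in (13) is always positive, which gives the smoothness. By (14), $H=0$ if and only if $\beta=0$. By (13) this is equivalent to $G=0$, and so to $K=0$. The map $t\mapsto(\psi(t),\psi(-t))$ is a homeomorphism of $R$ onto the set of complementary pairs of nonnegative numbers. This proves the correspondence with (2).

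For the remaining parts put

$$F(x,u)=(\nabla f(x)+\nabla g(x)u,\ -g(x)),\qquad W=R^n\times R^m_+.$$

Differentiation gives

$$K'=F'(x,\psi(y))D_1+D_2,\qquad G'=D_3K'+D_4,$$

with the nonnegative diagonal matrices

$$D_1=\operatorname{diag}(I,\psi'(y)),\qquad D_2=\operatorname{diag}(0,\psi'(-y)),$$

$$D_3=\operatorname{diag}\big(1+\psi(p_jK_j)+p_jK_j\psi'(p_jK_j)\big),\qquad D_4=\operatorname{diag}\big(K_j^2\psi'(p_jK_j)\big).$$

From (14) we have $(1+\beta)\beta'=H^TH'$, and hence

$$\Big(I-\frac{SH^T}{1+\beta}\Big)H'=G'+\beta S'. \tag{15}$$

(b) At a zero, $H'=K'$. Let $K'(\xi,\zeta)=0$. For an active constraint we have $y_j>0$, so $\nabla g_j^T\xi=0$. For an inactive one we have $y_j<0$, so $\psi'(y_j)=0$. Multiplying the first $n$ equations by $\xi^T$ gives

$$\xi^T\Big(\nabla^2f+\sum_ju_j\nabla^2g_j\Big)\xi=0,$$

whence $\xi=0$ by second order sufficiency. Linear independence now gives $\zeta_j=0$ for the active constraints, and $\psi'(-y_j)\zeta_j=0$ gives it for the others.

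(c) On $W$ the symmetric part of $F'$ is positive semidefinite. The principal minors of $F'$, and so those of $D_3F'D_1$, are therefore nonnegative. For any $\beta>0$, the matrix $G'+\beta S'$ is $D_3F'D_1$ plus a positive diagonal matrix, so all its principal minors are positive. By (15), $H'$ is nonsingular.

(d) Let $H(p^i)$ be bounded. Since $\beta\le\|H\|$, we have $\|K\|\le\|G\|\le2\|H\|$. Put $a^i=(x^i,\psi(y^i))$. The map $F$ is monotone on $W$ and $\psi(y^i)^T\psi(-y^i)=0$, so

$$(K(p^i)-F(a))^T(a^i-a)\ge0\qquad\text{for all }a\in W. \tag{16}$$

Suppose $a^i$ is unbounded. Pass to a subsequence with $\|a^i\|\to\infty$, $a^i/\|a^i\|\to e\in W$ and $K(p^i)\to\bar K$. If $e_j\ne0$, then $p^i_j$ tends to infinity with the sign of $e_j$. The inequality $\bar K_je_j>0$ would then make $G_j(p^i)$ unbounded. Hence $\bar K^Te\le0$, and (16) gives $F(a)^Te\le0$ on $W$.

Let $\bar a$ solve (2). By monotonicity $F(a)^T(a-\bar a)\ge0$ on $W$, so

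$$F(a)^T(a-\bar a-te)\ge0\qquad\text{for all }a\in W,\ t\ge0.$$

Letting $a$ approach $\bar a+te$ along segments, as in Minty's lemma, gives $F(\bar a+te)^T(a-\bar a-te)\ge0$ on $W$. This says that $\bar a+te$ solves (2) for all $t\ge0$, contrary to assumption. So $a^i$ is bounded. Then $\psi(-y^i)$ is bounded by the definition of $K$, and $p^i$ is bounded.

If two points have the same nonzero value of $H$, they have the same $\beta>0$. With this $\beta$ held constant, the Jacobian of $G+\beta S$ has positive principal minors throughout $R^N$. Such a map is injective by the Gale-Nikaidô theorem [4], so the points coincide. Finally, the image of $\{H\ne0\}$ is nonempty, open by (c), and closed in $R^N\setminus\{0\}$ by the growth of $H$. Since $R^N\setminus\{0\}$ is connected, the image is all of it. QED

For convex constraints satisfying Slater's condition, (13) is a system in the sense of definition 1, and by (c) it is not misleading. If $g$ is polynomial and $\psi(t)=t_+^{\kappa+1}$ with $\kappa$ a positive integer, this system is semialgebraic and of class $C^\kappa$. The obstruction in theorem 5(a) is thus due to the gradient structure.

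For convex programs the classical damped Newton method can be applied to (13) as it stands.

**8. Algorithm.** Start from any $p^0\in R^N$. Given $p^i$, stop if $H(p^i)=0$. Otherwise:

(a) Solve $H'(p^i)\Delta=-H(p^i)$.

(b) Set $p^{i+1}=p^i+\lambda\Delta$, where $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ with
$$\|H(p^i+\lambda\Delta)\|\le(1-\lambda/2)\|H(p^i)\|.$$

**9. Corollary.** Under the assumptions of theorem 7(d), algorithm 8 is well defined. Unless it stops at a solution, its iterates are bounded and $H(p^i)\to0$. If (2) also has a regular solution, the iterates converge superlinearly to the corresponding zero of $H$.

*Proof.* Theorem 7(c) makes the steps well defined, and 7(d) bounds the iterates. If $\|H(p^i)\|$ had a positive limit, the iterates would lie in a compact set on which $H'$ is nonsingular. The directions $\Delta$ would be bounded, and uniform continuity of $H'$ on bounded sets would keep $\lambda$ away from zero. Step (b) would then force $H(p^i)\to0$, a contradiction.

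The solution set of (2) is convex, and a regular solution is isolated by 7(a) and 7(b). It is therefore unique, and $p^i$ converges to the corresponding zero. Since $H'$ is continuous and nonsingular there, unit steps are eventually accepted and the convergence is superlinear. QED

We claim no bound on the number of steps, and no rate at degenerate solutions.

We end with the complementarity problem $s\ge0$, $F(s)\ge0$, $s^TF(s)=0$, where $F$ is now any $C^1$ map of $R^N$ into itself. Theorem 6, with $C$ the nonnegative orthant and $l=0$, applies to square $C^1$ systems in $s$ and $F(s)$, separable or not. Nonsingularity at a single solution with $F(s)\ne0$, for a single $F$ that is the gradient of a strongly convex function, forces false minima for another such $F$. On the other hand, we may put $s=\psi(p)$ and use

$$K(p)=F(\psi(p))-\psi(-p)$$

in (13). The proof of theorem 7 shows that the zeros of $H$ correspond one-to-one to the solutions. It also shows that $H'$ is nonsingular at every other point, provided that the principal minors of $F'$ are nonnegative on the nonnegative orthant.
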